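# Fejér Monotone Splitting as Projective Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projective splitting is known to be a warped proximal algorithm. We prove a converse. Its update is the only step whose Fejér monotonicity can be certified from one point in the graph of each operator, provided that every division of the operators into two groups leaves a coupling of rank at least two between them. This condition is also necessary. Each further unit of rank accommodates one more graph point. For couplings of infinite rank, we obtain a description of all deterministic Fejér monotone resolvent methods, linear or not.

&nbsp;

The warped proximal algorithm of [4], like the splitting methods surveyed in [6], rests on the following elementary property.

**Fact 1.** Let $\mathbf M$ be a maximally monotone operator on a real Hilbert space $\mathbf H$, let $(\mathbf y,\mathbf y^*)\in\operatorname{gra}\mathbf M$, let $\mathbf x\in\mathbf H$ satisfy $\pi=\langle\mathbf x-\mathbf y\mid\mathbf y^*\rangle>0$, and let $\lambda\in\left]0,2\right]$. Set
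$$\mathbf x^+=\mathbf x-\frac{\lambda\pi}{\|\mathbf y^*\|^2}\,\mathbf y^*.\tag{1}$$
Then $\|\mathbf x^+-\mathbf z\|\leqslant\|\mathbf x-\mathbf z\|$ for every $\mathbf z\in\operatorname{zer}\mathbf M$.

In [4], the graph point is $\mathbf y=(\mathbf K+\mathbf M)^{-1}(\mathbf K\widetilde{\mathbf x})$, $\mathbf y^*=\mathbf K\widetilde{\mathbf x}-\mathbf K\mathbf y$, where the kernel $\mathbf K$ is strongly monotone and $\widetilde{\mathbf x}$ approximates $\mathbf x$. We are concerned with the use of (1) in the following setting.

**Problem 2.** Let $I$ and $K$ be disjoint nonempty finite sets, set $J=I\cup K$, and let $(\mathcal H_j)_{j\in J}$ be nonzero real Hilbert spaces. For $i\in I$ and $k\in K$, let $A_i$ and $B_k$ be maximally monotone on $\mathcal H_i$ and $\mathcal H_k$, and let $L_{k,i}\colon\mathcal H_i\to\mathcal H_k$ be linear and bounded. Find a point in the set $\mathbf Z$ of all $((x_i)_{i\in I},(v_k^*)_{k\in K})$ such that
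$$(\forall i\in I)\ \ -\sum_{k\in K}L_{k,i}^*v_k^*\in A_ix_i\qquad\text{and}\qquad(\forall k\in K)\ \ \sum_{i\in I}L_{k,i}x_i\in B_k^{-1}v_k^*.$$

This is the problem of [3, 7], with the translation vectors absorbed in the operators. Set $\mathbf H=\bigoplus_{j\in J}\mathcal H_j$, $C_i=A_i$, $C_k=B_k^{-1}$, $\mathbf A\colon\mathbf z\mapsto\prod_{j\in J}C_jz_j$, and
$$\mathbf S\colon\big((x_i),(v_k^*)\big)\mapsto\Big(\Big(\sum_{k}L_{k,i}^*v_k^*\Big)_{i\in I},\Big(-\sum_{i}L_{k,i}x_i\Big)_{k\in K}\Big).$$
Then $\mathbf S^*=-\mathbf S$ and $\mathbf Z=\operatorname{zer}\mathbf M$, where $\mathbf M=\mathbf A+\mathbf S$. The spaces and $\mathbf S$ are fixed throughout, and an *instance* is a choice of the maximally monotone operators $(C_j)_{j\in J}$.

The projective splitting algorithm of [7], which extends [1, 8], holds at each iteration one possibly outdated point $(y_j,a_j^*)$ in the graph of each $C_j$. Bùi [3] showed that it is a warped proximal algorithm for $\mathbf M$, its update being (1) with $\mathbf y^*=\mathbf a^*+\mathbf S\mathbf y$; see [9] for a synchronous version. The update therefore sees only the single operator $\mathbf M$. Yet a solution satisfies one monotonicity inequality for each $j\in J$, and Fact 1 uses only their sum. We ask whether anything is lost. Could the separate inequalities justify a longer step, another direction, or a different steplength for each variable?

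To formalize this, call *record* a family $G=(G_j)_{j\in J}$ of nonempty finite monotone sets $G_j\subset\mathcal H_j\times\mathcal H_j$. Its *excess* is $e(G)=\sum_{j}(|G_j|-1)$, so projective splitting works with records of excess $0$. Let $\mathbf Z(G)$ be the union of the solution sets of all instances such that $G_j\subset\operatorname{gra}C_j$ for every $j$. A step from $\mathbf x$ to $\mathbf x^+$ is *safe* for $G$ if $\|\mathbf x^+-\mathbf z\|\leqslant\|\mathbf x-\mathbf z\|$ for every $\mathbf z\in\mathbf Z(G)$.

For $g=(c,c^*)\in\mathcal H_j\times\mathcal H_j$, set
$$\varphi_{j,g}(\mathbf z)=\langle z_j-c\mid c^*+(\mathbf S\mathbf z)_j\rangle.$$
Every monotone set has a maximally monotone extension [2]. Hence $\mathbf z\in\mathbf Z(G)$ if and only if each set $G_j\cup\{(z_j,-(\mathbf S\mathbf z)_j)\}$ is monotone, that is,
$$\mathbf Z(G)=\big\{\mathbf z\in\mathbf H\mid(\forall j\in J)(\forall g\in G_j)\ \ \varphi_{j,g}(\mathbf z)\leqslant0\big\}.\tag{2}$$
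These inequalities are quadratic and in general nonconvex. However, since $\mathbf S$ is skew, any pairs $g_j=(y_j,a_j^*)$ satisfy
$$\sum_{j\in J}\varphi_{j,g_j}(\mathbf z)=\langle\mathbf z-\mathbf y\mid\mathbf a^*+\mathbf S\mathbf y\rangle.\tag{3}$$
Let $\mathbf P(G)$ be the polyhedron on which (3) is nonpositive for every choice of $g_j\in G_j$. It is the intersection of the projective splitting half-spaces that can be assembled from $G$, and it contains $\mathbf Z(G)$. Since safety means that $\mathbf Z(G)$ lies in a certain half-space, the question is whether
$$\overline{\operatorname{conv}}\,\mathbf Z(G)=\mathbf P(G).\tag{4}$$

The answer is governed by one number. For $T\subset J$, write $T'=J\smallsetminus T$ and regard $\mathbf H_T=\bigoplus_{j\in T}\mathcal H_j$ as a subspace of $\mathbf H$. Set $\mathbf S_T\colon\mathbf H_{T'}\to\mathbf H_T\colon\mathbf z\mapsto(\mathbf S\mathbf z)_T$ and
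$$\kappa=\min_{\varnothing\neq T\subsetneq J}\operatorname{rank}\mathbf S_T\in\mathbb N\cup\{+\infty\}.\tag{5}$$
If $I=\{1\}$, then $\kappa=\min_k\operatorname{rank}L_{k,1}$, and the minimum in (5) is attained at a singleton. For a sum of operators on one space, $\kappa$ is the dimension of that space. In general, $\kappa=+\infty$ exactly when the pairs $(k,i)$ with $\operatorname{rank}L_{k,i}=+\infty$ form a connected graph on $J$.

It is known that the half-spaces generated by the *entire* graphs intersect in $\mathbf Z$ [7, Proposition 2.2], and many particular methods are derived from graph-based cuts in [6]. The closest necessity results are Ryu's characterization of Douglas–Rachford splitting [12] and the representation of frugal splittings as generalized resolvents in [10]. Both concern sums of operators and stationary methods built from fixed linear combinations, with one evaluation of each operator. None of these restrictions is imposed here.

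Describing unknown operators by interpolation inequalities, as in (2), comes from performance estimation [13]. Convex hulls of quadratically constrained sets have been computed by aggregation for two inequalities [16] and under symmetry assumptions [15]. Our tool is instead the following theorem of Rado, used in the spirit of Tutte's linking theorem [14].

**Fact 3** ([11])**.** Let $(X_t)_{t\in\Theta}$ be a finite family of finite subsets of a vector space. Suppose that $\dim\operatorname{span}\bigcup_{t\in\Theta'}X_t\geqslant|\Theta'|$ for every $\Theta'\subset\Theta$. Then there exists a linearly independent family $(x_t)_{t\in\Theta}$ with $x_t\in X_t$.

**Lemma 4.** *Let $\mathbf E$ be a subspace of $\mathbf H$ of finite dimension $r\leqslant\kappa$, let $\overline{\mathbf z}\in\mathbf H$, let $s\in J$, and let $g_j=(y_j,a_j^*)\in\mathcal H_j\times\mathcal H_j$ for every $j\in J$. Then there exists $\mathbf z\in\overline{\mathbf z}+\mathbf E^\perp$ such that $\varphi_{j,g_j}(\mathbf z)=0$ for every $j\neq s$.*

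*Proof.* Let $(\mathbf b_l)_{1\leqslant l\leqslant r}$ be a basis of $\mathbf E$. Choose subspaces $F_j\subset\mathcal H_j$ of finite dimension $d_j\geqslant1$ such that, with $\mathbf F_T=\bigoplus_{j\in T}F_j$,

- $\mathbf E\subset\mathbf F_J$;
- whenever $\varnothing\neq T\subsetneq J$, the form $(\mathbf u,\mathbf w)\mapsto\langle\mathbf u\mid\mathbf S\mathbf w\rangle$ has rank at least $r$ on $\mathbf F_T\times\mathbf F_{T'}$.

This is possible because each of the finitely many inequalities $\operatorname{rank}\mathbf S_T\geqslant r$ is witnessed by finitely many vectors.

In each $F_j$, take $2d_j-1$ vectors $(\mathbf u_\nu)_{\nu\in V_j}$, any $d_j$ of which span $F_j$. Let $V$ be the disjoint union of the sets $V_j$, and set $U\colon\mathbb R^V\to\mathbf H\colon\omega\mapsto\sum_\nu\omega_\nu\mathbf u_\nu$. Define linear forms on $\mathbb R^V$ by
$$\alpha_\nu(\omega)=\omega_\nu,\qquad\beta_\nu(\omega)=\langle\mathbf u_\nu\mid\mathbf SU\omega\rangle,\qquad\gamma_l(\omega)=\langle\mathbf b_l\mid U\omega\rangle.$$
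We apply Fact 3 to the sets $\{\alpha_\nu,\beta_\nu\}$, $\nu\in V\smallsetminus V_s$, and $\{\gamma_l\}$, $1\leqslant l\leqslant r$.

Take $W\subset V\smallsetminus V_s$ and $R\subset\{1,\ldots,r\}$, and set $\Omega=\bigcap_{\nu\in W}\ker\alpha_\nu$. The corresponding forms span a space of dimension $|W|+\rho$, where $\rho$ is the rank of the restrictions to $\Omega$ of $(\beta_\nu)_{\nu\in W}$ and $(\gamma_l)_{l\in R}$. We must show that $\rho\geqslant|R|$. Set $T=\{j\in J\mid|W\cap V_j|\geqslant d_j\}$. Then $s\notin T$, and $|V_j\smallsetminus W|\geqslant d_j$ for every $j\in T'$. Therefore
$$\mathbf F_T\subset\operatorname{span}\{\mathbf u_\nu\}_{\nu\in W}\quad\text{and}\quad\mathbf F_{T'}\subset U(\Omega).$$
If $T=\varnothing$, then $\mathbf E\subset U(\Omega)$, so the forms $\gamma_l$ are independent on $\Omega$. Otherwise, the forms $(\beta_\nu)_{\nu\in W}$ have rank at least $r$ on $\Omega$. In both cases, $\rho\geqslant|R|$.

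Fact 3 now provides a partition $V\smallsetminus V_s=V_\alpha\cup V_\beta$ such that the forms $(\alpha_\nu)_{\nu\in V_\alpha}$, $(\beta_\nu)_{\nu\in V_\beta}$, and $(\gamma_l)_{1\leqslant l\leqslant r}$ are jointly independent. Hence some $\omega\in\mathbb R^V$ satisfies
$$\begin{cases}\alpha_\nu(\omega)=0&(\nu\in V_\alpha)\\ \beta_\nu(\omega)=-\langle\mathbf u_\nu\mid\mathbf a^*+\mathbf S\mathbf y\rangle&(\nu\in V_\beta)\\ \gamma_l(\omega)=\langle\mathbf b_l\mid\overline{\mathbf z}-\mathbf y\rangle&(1\leqslant l\leqslant r).\end{cases}$$
Set $\mathbf z=\mathbf y+U\omega$. Then $\mathbf z\in\overline{\mathbf z}+\mathbf E^\perp$ and, for $j\neq s$, every term vanishes in
$$\varphi_{j,g_j}(\mathbf z)=\sum_{\nu\in V_j}\omega_\nu\langle\mathbf u_\nu\mid\mathbf a^*+\mathbf S\mathbf z\rangle.\qquad\square$$

Here is our main result. The rank it requires does not depend on the number of operators.

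**Theorem 5.** *In the setting of Problem 2, the following hold:*

1. *Every record $G$ such that $e(G)+2\leqslant\kappa$ satisfies (4).*
2. *Every record of excess $0$ satisfies (4) if and only if $\kappa\geqslant2$.*
3. *Every record satisfies (4) if and only if $\kappa=+\infty$.*
4. *Suppose that the minimum in (5) is attained at a singleton, and let $n\in\mathbb N$. Then every record of excess at most $n$ satisfies (4) if and only if $\kappa\geqslant n+2$.*

*Proof.* 1: Take $\overline{\mathbf z}\in\mathbf P(G)$ and $\mathbf h\in\mathbf H$. By the separation theorem, it suffices to find $\mathbf z\in\mathbf Z(G)$ such that $\langle\mathbf z\mid\mathbf h\rangle=\langle\overline{\mathbf z}\mid\mathbf h\rangle$. For every $j$, let $g_j$ maximize $g\mapsto\varphi_{j,g}(\overline{\mathbf z})$ over $G_j$. The $e(G)+2$ functions
$$\langle\,\cdot\mid\mathbf h\rangle,\qquad\sum_{j\in J}\varphi_{j,g_j},\qquad\varphi_{j,g}-\varphi_{j,g_j}\quad(j\in J,\ g\in G_j\smallsetminus\{g_j\})\tag{6}$$
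are continuous and affine. Fix $s\in J$ and apply Lemma 4 to the span of their gradients. We obtain a point $\mathbf z$ at which they take the same values as at $\overline{\mathbf z}$, and such that $\varphi_{j,g_j}(\mathbf z)=0$ for $j\neq s$. Then
$$\varphi_{s,g_s}(\mathbf z)=\sum_{j\in J}\varphi_{j,g_j}(\overline{\mathbf z})\leqslant0.$$
Consequently $\varphi_{j,g}(\mathbf z)\leqslant\varphi_{j,g_j}(\mathbf z)\leqslant0$ for every $j\in J$ and $g\in G_j$. By (2), $\mathbf z\in\mathbf Z(G)$.

In the remaining items, sufficiency follows from item 1. For necessity, let $T$ attain the minimum in (5).

2: Suppose that $\kappa\leqslant1$. Write $\mathbf S_T=\sigma\langle\,\cdot\mid\mathbf q\rangle\mathbf p$, where $\sigma\in\{0,1\}$ and the vectors $\mathbf p\in\mathbf H_T$ and $\mathbf q\in\mathbf H_{T'}$ are nonzero. Set $G_j=\{(0,(\mathbf p+\mathbf q)_j)\}$. With $\xi=\langle\mathbf z\mid\mathbf p\rangle$ and $\eta=\langle\mathbf z\mid\mathbf q\rangle$, we have $\mathbf P(G)=\{\xi+\eta\leqslant0\}$.

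If $\mathbf z\in\mathbf Z(G)$, summing (2) over $T'$ yields $\eta(1-\sigma\xi)\leqslant0$. This excludes $\eta>0$, which would force $\xi<0$. Thus $\mathbf Z(G)$ lies in the half-space $\{\eta\leqslant0\}$, whereas $\mathbf P(G)$ does not.

3: By item 2, we need only treat the case $1\leqslant\kappa<+\infty$. Let $\mathbf S_0$ be the compression of $\mathbf S$ to $\mathbf H_T$, and set $\mathbf R=(\mathrm{Id}-\mathbf S_0)^{-1}$. Since $\mathbf S_0$ is skew, $\langle\mathbf b\mid\mathbf R\mathbf b\rangle=\|\mathbf R\mathbf b\|^2\geqslant\delta\|\mathbf b\|^2$ on $\mathbf H_T$, where $\delta=\|\mathrm{Id}-\mathbf S_0\|^{-2}$. Associate with $\mathbf z\in\mathbf H$ the vectors
$$\mathbf b=\mathbf S_T\mathbf z_{T'}\quad\text{and}\quad\mathbf w=(\mathbf z-\mathbf S\mathbf z)_T,\quad\text{so that}\quad\mathbf z_T=\mathbf R(\mathbf b+\mathbf w).$$
On the subspace $\{\mathbf w=\mathbf 0\}$, the component $\mathbf z_{T'}$ is arbitrary, and $\mathbf b$ is therefore unbounded.

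For $j\in T$, choose nonempty finite orthonormal sets $O_j\subset\mathcal H_j$ whose union spans a space containing $\mathbf R^*(\operatorname{ran}\mathbf S_T)$. Set $G_j=\{(u,u)\mid u\in O_j\cup(-O_j)\}$ for $j\in T$, and $G_j=\{(0,0)\}$ for $j\in T'$. Since
$$\varphi_{j,(u,u)}(\mathbf z)=\langle z_j\mid(\mathbf S\mathbf z)_j\rangle+\langle u\mid w_j\rangle-1,$$
we have $\mathbf P(G)=\{\psi\leqslant0\}\supset\{\mathbf w=\mathbf 0\}$, where
$$\psi(\mathbf z)=\sum_{j\in T}\Big(\max_{(u,u)\in G_j}\langle u\mid w_j\rangle-1\Big).$$
If $\mathbf z\in\mathbf Z(G)$, summing (2) over $T$ gives $\langle\mathbf z_T\mid\mathbf b\rangle+\psi(\mathbf z)\leqslant0$. Hence
$$\delta\|\mathbf b\|^2+\langle\mathbf w\mid\mathbf R^*\mathbf b\rangle+\psi(\mathbf z)\leqslant0.\tag{7}$$
On $\mathbf P(G)$ we have $\psi\geqslant-|T|$ and $|\langle u\mid w_j\rangle|\leqslant|T|$ for $u\in O_j$, so $|\langle\mathbf w\mid\mathbf R^*\mathbf b\rangle|$ is at most a constant times $\|\mathbf b\|$. By (7), $\mathbf b$ is bounded on $\mathbf Z(G)$, and thus on its closed convex hull. As it is unbounded on $\mathbf P(G)$, (4) fails.

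4: By item 2, we may assume that $1\leqslant\kappa\leqslant n+1$. Take $T=\{j\}$ in the preceding construction, so that $\mathbf S_0=0$, $\mathbf R=\mathrm{Id}$, and $\delta=1$. Let $O$ be an orthonormal basis of $\operatorname{ran}\mathbf S_T$, and this time set $G_j=\{(u,u)\mid u\in O\}$. Then $e(G)=\kappa-1\leqslant n$, and $\mathbf P(G)$ is defined by the inequalities $\langle u\mid\mathbf w\rangle\leqslant1$, $u\in O$.

Take $\mathbf z\in\mathbf Z(G)$ and set $\rho=\sum_{u\in O}|\langle u\mid\mathbf w\rangle|$. Inequality (7) remains valid and yields $\|\mathbf b\|^2-\rho\|\mathbf b\|-\rho-1\leqslant0$. Therefore
$$\|\mathbf b\|\leqslant1+\rho\leqslant1+\sum_{u\in O}\big(2-\langle u\mid\mathbf w\rangle\big).$$
The outer inequality defines a closed convex set which contains $\mathbf Z(G)$ but not the subspace $\{\mathbf w=\mathbf 0\}\subset\mathbf P(G)$. $\square$

We now turn to algorithms. A *mixture* of a record $G$ is a triple $(\mathbf y,\mathbf y^*,\varepsilon)$ obtained from probability vectors $\mu_j$ on the sets $G_j$ by setting
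$$(y_j,a_j^*)=\sum_{g\in G_j}\mu_j(g)g,\qquad\mathbf y^*=\mathbf a^*+\mathbf S\mathbf y,\qquad\varepsilon=\sum_{j\in J}\sum_{(c,c^*)\in G_j}\mu_j(c,c^*)\langle c-y_j\mid c^*-a_j^*\rangle.$$
This is the transportation formula of [5], applied to each operator separately. The inner sum in $\varepsilon$ is half the mean of $\langle c-d\mid c^*-d^*\rangle$ under $\mu_j\otimes\mu_j$, so $\varepsilon\geqslant0$. Moreover,
$$\sum_{j\in J}\sum_{g\in G_j}\mu_j(g)\varphi_{j,g}(\mathbf z)=\langle\mathbf z-\mathbf y\mid\mathbf y^*\rangle-\varepsilon.\tag{8}$$

**Corollary 6.** *Let $G$ be a record such that $e(G)+2\leqslant\kappa$. Then the following hold:*

1. *Let $\mathbf h\neq\mathbf 0$ and $\eta\in\mathbb R$. Then $\langle\,\cdot\mid\mathbf h\rangle\leqslant\eta$ on $\mathbf Z(G)$ if and only if there exist a mixture and $\theta>0$ such that $\mathbf h=\theta\mathbf y^*$ and $\theta(\langle\mathbf y\mid\mathbf y^*\rangle+\varepsilon)\leqslant\eta$.*
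2. *A step from $\mathbf x$ to $\mathbf x^+\neq\mathbf x$ is safe for $G$ if and only if there exist a mixture and $\lambda\in\left]0,2\right]$ such that*
$$\pi=\langle\mathbf x-\mathbf y\mid\mathbf y^*\rangle-\varepsilon>0\quad\text{and}\quad\mathbf x^+=\mathbf x-\frac{\lambda\pi}{\|\mathbf y^*\|^2}\,\mathbf y^*.\tag{9}$$
3. *If $e(G)=0$, the nonzero safe steps are exactly the nonzero projective splitting updates built from $G$, with relaxation in $\left]0,2\right]$. For every instance compatible with $G$, each of them is a warped proximal step with a linear strongly monotone kernel and $\widetilde{\mathbf x}=\mathbf x$.*

*Proof.* 1: Sufficiency follows from (2) and (8). Conversely, by Theorem 5, the inequality holds on $\mathbf P(G)$. Taking marginals shows that every convex combination of the functions (3) which define $\mathbf P(G)$ has the form (8). No such combination is a positive constant, since (8) equals $-\varepsilon\leqslant0$ at $\mathbf y$. By Farkas' lemma, $\mathbf P(G)\neq\varnothing$. The affine form of the same lemma then expresses $\langle\,\cdot\mid\mathbf h\rangle-\eta$ as $\theta$ times a function (8), minus a nonnegative constant, with $\theta\geqslant0$. Since $\mathbf h\neq\mathbf 0$, we have $\theta>0$.

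2: With $\mathbf h=\mathbf x-\mathbf x^+$, safety means that $\langle\,\cdot\mid\mathbf h\rangle\leqslant\langle\mathbf x\mid\mathbf h\rangle-\|\mathbf h\|^2/2$ on $\mathbf Z(G)$. By item 1, this amounts to $\mathbf h=\theta\mathbf y^*$ with $0<\theta\|\mathbf y^*\|^2\leqslant2\pi$.

3: There is only one mixture. It satisfies $\varepsilon=0$ and $(\mathbf y,\mathbf y^*)\in\operatorname{gra}\mathbf M$, so (9) is (1). Set $\mathbf d=\mathbf x-\mathbf y$ and
$$\mathbf K=\|\mathbf d\|^{-2}\big(\pi\,\mathrm{Id}+\langle\,\cdot\mid\mathbf d\rangle\mathbf y^*-\langle\,\cdot\mid\mathbf y^*\rangle\mathbf d\big).$$
Then $\mathbf K$ is strongly monotone and $\mathbf K\mathbf x-\mathbf K\mathbf y=\mathbf y^*\in\mathbf M\mathbf y$. Hence $\mathbf y=(\mathbf K+\mathbf M)^{-1}(\mathbf K\mathbf x)$. $\square$

A *query* $(j,\gamma,\xi)$, where $\gamma>0$ and $\xi\in\mathcal H_j$, returns $c=(\mathrm{Id}+\gamma C_j)^{-1}\xi$ and thereby reveals the graph point $(c,(\xi-c)/\gamma)$. Querying $B_k^{-1}$ is equivalent to querying $B_k$.

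A *resolvent method* is a deterministic procedure which starts from a given $\mathbf x_0$ and produces each of $\mathbf x_1,\mathbf x_2,\ldots$ after finitely many queries. Its queries and iterates may be arbitrary functions of $\mathbf S$ and of the earlier answers. Adding queries if necessary, we assume that every operator is queried before $\mathbf x_1$ is produced. Let $G^n$ be the record of all points revealed by the time $\mathbf x_{n+1}$ is produced. The method is *Fejér monotone* if, on every instance, $\|\mathbf x_{n+1}-\mathbf z\|\leqslant\|\mathbf x_n-\mathbf z\|$ for all $n\in\mathbb N$ and $\mathbf z\in\mathbf Z$.

**Corollary 7.** *The following hold:*

1. *Suppose that a deterministic rule computes $\mathbf x^+$ from $\mathbf x$ with at least one query to each operator and at most $|J|+\kappa-2$ queries in all. Suppose also that $\|\mathbf x^+-\mathbf z\|\leqslant\|\mathbf x-\mathbf z\|$ for every instance and every $\mathbf z\in\mathbf Z$. Then $\mathbf x^+=\mathbf x$, or (9) holds for a mixture of the revealed points.*
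2. *Suppose that $\kappa=+\infty$. A resolvent method is Fejér monotone if and only if, in every run, each nonzero step from $\mathbf x_n$ to $\mathbf x_{n+1}$ has the form (9) for a mixture of $G^n$.*
3. *Suppose that $\kappa=+\infty$. For every resolvent method there is an instance, with strongly monotone Lipschitzian operators, whose solution differs from $\mathbf x_0$ in every component and on which the following hold:*

   *(a) If the method is Fejér monotone, every nonzero step changes all $|J|$ components.*

   *(b) If, on every instance, the primal iterates $((x_{i,n})_{i\in I})_{n\in\mathbb N}$ are Fejér monotone with respect to $\{\mathbf z_I\mid\mathbf z\in\mathbf Z\}$, then they are constant on this one.*

*Proof.* 1 and 2: All instances compatible with the revealed record give the same answers, and hence the same step. The Fejér inequality on all of them says that this step is safe. Apply Corollary 6.

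3: We construct an instance on which every mixture of every $G^n$ satisfies
$$(\forall l\in J)\quad y_l^*\neq0.\tag{10}$$
Let $S_{l,j}\colon\mathcal H_j\to\mathcal H_l$ be the blocks of $\mathbf S$. Define the *contribution* to $l$ of a point $(c,c^*)$ of the $j$th graph to be $c^*$ if $j=l$, and $S_{l,j}c$ otherwise. Then $y_l^*$ is the sum of the contributions to $l$, weighted by the vectors $\mu_j$. Say that $j$ is *strong* for $l$ if $j=l$ or $\operatorname{rank}S_{l,j}=+\infty$. Since $\kappa=+\infty$, every $\mathcal H_j$ is infinite-dimensional.

Take $\widehat{\mathbf z}$ such that $\|\widehat z_j-x_{j,0}\|>\sqrt{|J|}$ for every $j$. Start with $C_j=\mathrm{Id}-\widehat z_j-(\mathbf S\widehat{\mathbf z})_j$ and run the method. At the $t$th query $(j,\gamma,\xi)$, $t\geqslant1$, let $(c,c^*)$ be the point which the current $C_j$ would reveal. If it has been revealed before, return it.

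Otherwise, take a Lipschitzian function $\chi\colon\mathcal H_j\to[0,1]$ which equals $1$ near $c$ and vanishes at the first coordinates of the points already revealed in the $j$th graph. For a small $d\in\mathcal H_j$, add to $C_j$ the perturbation
$$\chi(\cdot)\big(c^*-d/\gamma-C_j(c+d)\big).$$
The earlier answers are unchanged, and the revealed point becomes $(c+d,c^*-d/\gamma)$. For all sufficiently small $d$, the supremum norm and the Lipschitz constant of the perturbation are at most $2^{-t-1}$.

For each $l$, let $X_l$ be the finite-dimensional space spanned by the earlier contributions to $l$ and the ranges of those blocks $S_{l,j'}$ which have finite rank. If $j$ is strong for $l$, the set of $d$ for which the new contribution to $l$ lies in $X_l$ is empty or a proper closed affine subspace. Choose $d$ outside these finitely many sets.

The perturbations sum to operators $N_j$ which are $(1/2)$-Lipschitzian and bounded by $1/2$. The resulting $C_j$ are strongly monotone and Lipschitzian, and they reproduce all the answers. The unique solution $\mathbf z$ of this instance satisfies $(\mathrm{Id}+\mathbf S)(\mathbf z-\widehat{\mathbf z})=-(N_jz_j)_{j\in J}$. Thus $\|\mathbf z-\widehat{\mathbf z}\|\leqslant\sqrt{|J|}/2$, and $z_j\neq x_{j,0}$ for every $j$.

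Now fix a mixture and $l\in J$. Among the points of positive weight whose index is strong for $l$, consider the one that entered the record last. It exists because $l$ is strong for itself, and its contribution lies outside the span of the other terms of $y_l^*$. This proves (10).

Assertion (a) follows from (10) and item 2. In (b), a nonzero primal step would give an inequality valid on $\mathbf Z(G^n)$ whose normal $\mathbf h\neq\mathbf 0$ satisfies $\mathbf h_K=\mathbf 0$. By Corollary 6, $\mathbf h=\theta\mathbf y^*$, contrary to (10). $\square$

Two features of projective splitting are thus unavoidable for convergent Fejér monotone methods when $\kappa=+\infty$: it measures progress in a primal-dual space, and it updates all the variables even when it activates few operators. In particular, in infinite dimension, no resolvent method for $0\in Ax+Bx$ is, on every solvable instance, both Fejér monotone with respect to $\operatorname{zer}(A+B)$ and weakly convergent to a point of that set.

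For minimization problems the operators are known to be subdifferentials, and the same technique identifies what this knowledge adds. Suppose that each $G_j$ is cyclically monotone. Define $\mathbf Z_\partial(G)$ like $\mathbf Z(G)$, using only subdifferentials of proper lower semicontinuous convex functions. A *chain* in $G_j$ is a sequence $\Gamma=((c_t,c_t^*))_{1\leqslant t\leqslant q}$ of distinct points of $G_j$, with $q\geqslant1$. Putting $c_{q+1}=c_1$, set
$$\varphi_{j,\Gamma}(\mathbf z)=\langle z_j-c_1\mid c_q^*+(\mathbf S\mathbf z)_j\rangle+\sum_{t=1}^q\langle c_{t+1}-c_t\mid c_t^*\rangle.$$

**Proposition 8.** *If $e(G)=0$, then $\mathbf Z_\partial(G)=\mathbf Z(G)$. If $\kappa=+\infty$, then, whatever the excess,*
$$\overline{\operatorname{conv}}\,\mathbf Z_\partial(G)=\Big\{\mathbf z\in\mathbf H\ \Big|\ \sum_{j\in J}\max_{\Gamma}\varphi_{j,\Gamma}(\mathbf z)\leqslant0\Big\},\tag{11}$$
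*and this set can be strictly smaller than $\mathbf P(G)$.*

*Proof.* By Rockafellar's theorem [2], a set lies in the graph of such a subdifferential if and only if it is cyclically monotone. Every cycle decomposes into simple ones, and the simple cycles through $(z_j,-(\mathbf S\mathbf z)_j)$ give the inequalities $\varphi_{j,\Gamma}(\mathbf z)\leqslant0$. These therefore define $\mathbf Z_\partial(G)$. This proves the first claim and the inclusion $\subset$ in (11).

Conversely, let $\overline{\mathbf z}$ lie in the right-hand side of (11). For each $j$, choose any $g_j\in\mathcal H_j\times\mathcal H_j$ such that $\varphi_{j,g_j}(\overline{\mathbf z})=\max_\Gamma\varphi_{j,\Gamma}(\overline{\mathbf z})$. The finitely many functions $\varphi_{j,\Gamma}-\varphi_{j,g_j}$ are continuous and affine. The proof of item 1 of Theorem 5 applies with them in place of the differences in (6).

Finally, fix $j$ and orthogonal vectors $u,u^*\in\mathcal H_j$ with $\mathbf Su\neq\mathbf 0$ and $u^*\neq0$. Take $G_j=\{(0,0),(u,u^*)\}$ and $G_l=\{(0,0)\}$ for $l\neq j$. Then $\mathbf P(G)$ is the half-space $\langle z_j\mid u^*\rangle\leqslant\langle u\mid(\mathbf S\mathbf z)_j\rangle$. The chain $((0,0),(u,u^*))$ adds the inequality $\langle z_j\mid u^*\rangle\leqslant0$, which fails at some points of that half-space. $\square$

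When $\kappa\leqslant1$, further safe steps exist by Theorem 5, but they can be hard to recognize.

**Proposition 9.** *Deciding whether a step is safe is coNP-hard for records of excess $0$, with $\mathcal H_j=\mathbb R$ for every $j$ and integer data.*

*Proof.* Let $\ell_0,\ldots,\ell_n$ be positive integers. Deciding whether $\ell_0=\sum_{i=1}^n\ell_i\widehat x_i$ for some $\widehat x\in\{0,1\}^n$ is the NP-complete subset sum problem. Write $\mathbf z=(x_1,\ldots,x_n,v_0,\ldots,v_n)$. Couple $v_i$ to $x_i$ with coefficient $1$, and $v_0$ to $x_i$ with coefficient $\ell_i$. Take $G_j=\{(0,p_j)\}$, where $p_j=\ell_0$ for the variable $v_0$ and $p_j=1$ otherwise. Then (2) reads
$$x_i(1+v_i+\ell_iv_0)\leqslant0,\qquad v_i(1-x_i)\leqslant0\qquad(1\leqslant i\leqslant n),\qquad v_0\Big(\ell_0-\sum_i\ell_ix_i\Big)\leqslant0,$$
and the left-hand sides sum to $\langle\mathbf z\mid\mathbf p\rangle$. Define $\mathbf h$ by $\langle\mathbf z\mid\mathbf h\rangle=v_0+\langle\mathbf z\mid\mathbf p\rangle$. The step from $\mathbf h$ to $-\mathbf h$ is safe exactly when this function is nonpositive on $\mathbf Z(G)$.

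If $\widehat x$ solves the subset sum problem, take $x=\widehat x$, $v_0=1$, and $v_i=-(1+\ell_i)\widehat x_i$. All the left-hand sides vanish and $\langle\mathbf z\mid\mathbf h\rangle=1$, so the step is unsafe.

Suppose that there is no solution, and take $\mathbf z\in\mathbf Z(G)$. If $v_0\leqslant0$, then $\langle\mathbf z\mid\mathbf h\rangle\leqslant0$. Otherwise, let $\widehat x_i$ be a point of $\{0,1\}$ nearest to $x_i$. Since $|1+v_i+\ell_iv_0|+|v_i|\geqslant\ell_iv_0$, summing the absolute values of the left-hand sides gives
$$-\langle\mathbf z\mid\mathbf p\rangle\geqslant v_0\sum_i\ell_i|x_i-\widehat x_i|+v_0\Big|\ell_0-\sum_i\ell_ix_i\Big|\geqslant v_0\Big|\ell_0-\sum_i\ell_i\widehat x_i\Big|\geqslant v_0.$$
Hence the step is safe. $\square$

**Remark 10.** Item 1 of Corollary 6 applies to every measure of progress whose increment is a continuous affine function of the solution. Suppose that $e(G)+2\leqslant\kappa$ and let $\Phi$ be a bounded linear operator defined on $\mathbf H$. If $\|u^+-\Phi\mathbf z\|\leqslant\|u-\Phi\mathbf z\|$ on $\mathbf Z(G)$, then $\Phi^*(u-u^+)=\theta\mathbf y^*$ for some mixture and some $\theta\geqslant0$. For the Bregman distance of a differentiable convex function $f$ on $\mathbf H$, the same holds for $\nabla f(\mathbf x)-\nabla f(\mathbf x^+)$. Preconditioned, degenerate, and Bregman methods thus draw on the same cuts.

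For example, consider $0\in Ax+Bx$ in dimension at least two, with one point $(a,a^*)\in\operatorname{gra}A$, one point $(b,b^*)\in\operatorname{gra}B$, and $\Phi(x,v^*)=x+\gamma v^*$, where $\gamma>0$. Then $\mathbf y^*=(a^*+b^*,b-a)$. A nonzero step therefore requires $a=(\mathrm{Id}+\gamma A)^{-1}(b-\gamma b^*)$ and $u^+=u+(\theta/\gamma)(a-b)$. The reflection and the direction of Douglas–Rachford splitting are forced, without the linearity assumed in [12].
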